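\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{a4wide}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\Rew}{\mathsf{Reweight}}
\newcommand{\Pairs}{\mathsf{Pairs}}
\newcommand{\Fin}{\mathsf{Finish}}

\title{Reweighted Intersection Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Random Intersection Trees of Shah and Meinshausen recover an interaction among $p$ binary variables in about $p^\kappa$ operations, where $\kappa$ is determined by the prevalence of the interaction and the frequencies of the variables. We show that, under the same assumptions, $\kappa$ can be replaced by an explicit exponent that is strictly smaller whenever $\kappa$ is not an integer. This holds for interactions of any size when the frequencies enter through a common upper bound, and for arbitrary frequency profiles when the interaction has size $p^{o(1)}$. Our method uses random intersections to reweight the observations, and then grows a tree in which variables are reweighted before any are discarded. We also determine, up to a constant factor, how many interactions can satisfy the assumptions at once. It follows that no method has a worst-case exponent below $\floor{\kappa}$, so the original exponent is optimal exactly when it is an integer. On an open set of parameters we attain the lower bound.
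\end{abstract}

\section{Introduction}

We study the search for interactions among a large number of binary predictors. Each observation consists of a class label in $\{0,1\}$ and a set $X\subseteq\{1,\ldots,p\}$ of active variables. A set $S$ of variables is useful for classification if it is contained in many observations of class~1 and few of class~0. Our concern is the cost of producing a list of candidates from class~1, which can afterwards be screened against class~0.

Write $P$ for the empirical distribution of the class~1 observations $X_1,\ldots,X_n$, and fix $\theta,\nu\in(0,1)$. We call $S$ a \emph{pattern} if
\begin{equation}\label{eq:pattern}
P(S\subseteq X)\ge\theta\qquad\text{and}\qquad P(k\in X\mid S\subseteq X)\le\nu\quad\text{for all }k\notin S .
\end{equation}
No independence between the variables is assumed. With $\delta_k=P(k\in X)$, put
\[
\lambda=\log(1/\nu),\qquad \tau=\frac{\log(1/\theta)}{\lambda},\qquad \tau_k=\frac{\log(\delta_k/\theta)}{\lambda}.
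\]

Exhaustive search over sets of size $s$ takes order $p^s$ steps, and levelwise methods such as \emph{Apriori} \citep{AS94} do no better when all smaller sets are frequent. \citet{SM14} proposed \emph{Random Intersection Trees}, which intersect randomly drawn observations along the branches of a tree. Their Theorem~1, with its free parameter set to $1/\log p$, states that a given pattern is listed with probability $1-\eta$ at an expected cost of order
\begin{equation}\label{eq:old}
\log(1/\eta)\,\log^3(p)\,\Big\{p+\sum_{k=1}^p p^{\tau_k}\Big\}.
\end{equation}
In particular, if all $\delta_k\le\delta$, the exponent of $p$ is at most
\begin{equation}\label{eq:kappa}
\kappa=1+\log(\delta/\theta)/\lambda .
\end{equation}
The method has since been built into iterative Random Forests \citep{BKBY18} and adapted to categorical data \citep{LG21}, and \citet{TMS18} gave a subquadratic search for pairwise interactions in regression. We know of no improvement of the exponent in \eqref{eq:old} under \eqref{eq:pattern} alone.

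More is known about finding a pair of similar variables. The \emph{Chosen Path} algorithm \citep{CP17} rests on a branching process much like that of an intersection tree. Better exponents come from allowing a variable to miss some of the sampled observations \citep{Du10,AK20}, and from adapting the search to the data \citep{AR15}. When almost all pairs are nearly uncorrelated, fast matrix multiplication finds even a weakly correlated pair in subquadratic time \citep{Va15,KKK18}. These results need the pair that is sought to be more similar than its competitors.

Condition \eqref{eq:pattern} gives no such gap, even for $S=\{a,b\}$. Suppose that $\nu=1/2$, and that $b$ is active in $60\%$ of the observations containing $a$. Every other variable may be active in half of these and in all of the remaining $40\%$. It then accompanies $a$ in $70\%$ of cases, so that $b$ is the variable seen \emph{least} often with $a$. For larger patterns there is a second difficulty: no small subset of $S$ need come close to identifying the observations that contain $S$.

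This paper overcomes both difficulties by reweighting. Section~\ref{sec:method} describes the method. Section~\ref{sec:complexity} gives our main result, which lowers the exponent \eqref{eq:kappa} whenever it is not an integer. Section~\ref{sec:count} gives the sharp order of the number of patterns, deduces a lower bound for all algorithms, and identifies parameters for which it is attained. Section~\ref{sec:discussion} discusses what remains open. The proofs are in the appendix.

\section{Reweighted Intersection Trees}\label{sec:method}

We first replace the data by a random subsample of $O(\log p)$ observations. A \emph{weighting} is a probability vector $\mu=(\mu_i)$ on the observations. We write $\mu[k]=\sum_{i:k\in X_i}\mu_i$ for the weighted frequency of variable $k$, and $\mu^k$ for $\mu$ conditioned on $k\in X$. A computation that calls for $\mu^k$ with $\mu[k]=0$ is abandoned.

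If we knew $Q=P(\cdot\mid S\subseteq X)$, we could read off $S$, because $Q[k]=1$ on $S$ and $Q[k]\le\nu$ elsewhere. We therefore try to move $\mu$ towards $Q$, and measure progress by the relative entropy
\[
K(\mu)=\sum_{i:Q_i>0}Q_i\log(Q_i/\mu_i).
\]
Initially $K(P)\le\tau\lambda$. Fix $\bar\nu\in(\nu,1)$ close to $\nu$, put $\bar\lambda=\log(1/\bar\nu)$, and let $H$ be the set of variables with $\mu[k]>\bar\nu$. As an estimate of $S$, this set can err in two ways.

It may contain a variable outside $S$. Lowering the weight of the observations in which that variable is active then reduces $K$ by a constant. This is the usual relative entropy argument for multiplicative weights \citep{HR10,AHK12}. What makes it useful here is that such a variable is cheap to find: a random observation contains $S$ with probability at least $\theta$, and in that case whatever it removes from $H$ lies outside $S$. Algorithm~\ref{alg:rew} repeats this step a bounded number of times.

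\begin{algorithm}
\caption{$\Rew(\mu,V)$, for a weighting $\mu$ and a set of variables $V$}\label{alg:rew}
\begin{algorithmic}
\STATE Draw $j$ uniformly from $\{0,\ldots,J\}$, where $J=\floor{2\tau\lambda/(\bar\nu-\nu)^2}$.
\FOR{$j$ rounds}
\STATE Set $H=\{k\in V:\mu[k]>\bar\nu\}$ and draw $X$ from $P$.
\IF{$H\not\subseteq X$}
\STATE Let $k=\min(H\setminus X)$. Multiply $\mu_i$ by $e^{-(\bar\nu-\nu)}$ whenever $k\in X_i$, and normalise $\mu$.
\ENDIF
\ENDFOR
\RETURN $\mu$ and $H=\{k\in V:\mu[k]>\bar\nu\}$.
\end{algorithmic}
\end{algorithm}

Alternatively, $H$ may omit some $a\in S$. Guessing $a$ costs a factor $p$, but conditioning on it reduces $K$ by at least $\bar\lambda$. Thus at most $\floor{\tau}$ expensive guesses are ever needed, however large $S$ is.

A scan of all variables after the last guess would cost a further factor $p$. We avoid this by replacing the last guess and the scan with a search for pairs. This uses a tree whose nodes are sets of variables. To create a child, we give the variables equal weights and draw a sequence of observations, each of which raises the weights of its active variables and lowers the others. The child keeps the variables that end with a large weight. Such tolerant filters go back to \citet{Du10} and \citet{AK20}, and the evolving weights resemble stochastic localisation \citep{El13}. In our version, the chance of drawing an observation depends on the current weight of its active variables, and a deterministic correction is applied between draws. These two features let the search succeed under \eqref{eq:pattern} alone.

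The resulting procedure, $\Fin$, is specified in Lemmas~\ref{lem:pairs} and~\ref{lem:finish}. Algorithm~\ref{alg:main} combines the steps.

\begin{algorithm}
\caption{Reweighted Intersection Trees, with inputs $\mu$, $V$, an integer $m\ge1$ and a size bound $s$}\label{alg:main}
\begin{algorithmic}
\FOR{$|V|^{m-1}$ independent trials}
\STATE Set $(\mu',H)=\Rew(\mu,V)$ and list $H$.
\FOR{$m-1$ rounds}
\STATE Draw $a$ uniformly from $V$. Set $(\mu',H)=\Rew((\mu')^a,V)$ and list $H$.
\ENDFOR
\STATE If $|H|\le s$, list $H\cup S'$ for every set $S'$ returned by $\Fin(\mu',V\setminus H)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Computational complexity}\label{sec:complexity}

We charge $O(p)$ operations for reading a random observation, and unit cost for arithmetic, elementary functions and uniform random numbers. Algorithms are given the parameters in the statements below, but not $S$. They return an explicit list of sets, which, as in \citet{SM14}, may also contain sets that are not patterns.

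Put $r=(1-\nu)/\nu$. For an integer $m\ge1$ and $f\in[0,1]$, define
\begin{equation}\label{eq:psi}
\psi(m+f)=m-1+
\begin{cases}
\dfrac{\log\{1+(r-1)\nu^{-f}\}}{\log r}, & \nu<1/2,\\[3mm]
\dfrac{2(1-\nu)}{1-2\nu+\nu^{f}}, & \nu\ge1/2,
\end{cases}
\end{equation}
and let $\psi(x)=1$ for $x<1$. The function $\psi$ is continuous and non-decreasing, and fixes the positive integers. We show in the appendix that
\begin{equation}\label{eq:props}
\psi(x)<x\ \text{ for all non-integer }x>1,\qquad |\psi(x)-\psi(y)|\le2|x-y| .
\end{equation}
Also let $\psi^*(x)=\psi(x)$ for $x\ge2$, and $\psi^*(x)=x-\frac12(x-1)\{x-\psi(x)\}$ for $1\le x<2$. Then $\psi(x)\le\psi^*(x)<x$ for all non-integer $x>1$.

\begin{thm}\label{thm:main}
Fix $\theta,\nu\in(0,1)$, $\kappa\ge1$ and $\epsilon>0$. Let $S$ be a pattern with $1\le|S|\le s$, and let $\eta\in(0,1/2]$. A list that contains $S$ with probability at least $1-\eta$ can be computed at an expected cost of at most $C\log(1/\eta)\,p^{\epsilon}$ times
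\begin{itemize}
\item[(a)] $p^{\psi(\kappa)}$, if $1+\tau_k\le\kappa$ for every $k\in S$;
\item[(b)] $s\,p^{\psi(\tau)}$, with no condition on the frequencies;
\item[(c)] $s\,p^{\psi^*(\kappa)}$, if $\sum_{k=1}^p p^{\tau_k}\le p^\kappa$.
\end{itemize}
The constant $C$ depends only on $\theta,\nu,\kappa$ and $\epsilon$.
\end{thm}

Part (a) improves on \eqref{eq:kappa} for patterns of every size, and it needs the frequency bound only for the variables of $S$. Part (c) addresses the full bound \eqref{eq:old}. Whatever the frequencies, if that bound has a non-integer exponent, then patterns of size $p^{o(1)}$ can be found with a smaller one.

\paragraph{The size of the improvement.}
For $\nu=1/2$, the exponent $m+f$ becomes $m-1+2^f$. Table~\ref{tab} gives other values. The gain is small for small $\nu$, while $\psi(m+f)\to m+f/(2-f)$ as $\nu\to1$.

\begin{table}[h]
\centering
\begin{tabular}{c|cccc}
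$\kappa$ & $\nu=0.1$ & $\nu=0.25$ & $\nu=0.5$ & $\nu=0.9$\\ \hline
1.25 & 1.239 & 1.222 & 1.189 & 1.149\\
1.50 & 1.488 & 1.465 & 1.414 & 1.345\\
1.75 & 1.742 & 1.725 & 1.682 & 1.613
\end{tabular}
\caption{\textit{Values of $\psi(\kappa)$. Adding $1$ to $\kappa$ adds $1$ to each entry.}}\label{tab}
\end{table}

\paragraph{Dense variables.}
Parts (a) and (b) are unaffected by frequent variables outside $S$. For example, let $\nu=1/2$, let $S$ have bounded size and prevalence $\theta=2^{-5/2}$, and let the other variables have frequency $1-\theta/2$, the largest that \eqref{eq:pattern} permits. Then \eqref{eq:old} has exponent about $3.37$, whereas (b) gives $1+\sqrt2\approx2.41$.

\paragraph{Comparison with searches for pairs.}
On $[1,2]$, the expressions in \eqref{eq:psi} are familiar. For $\nu\le1/2$ they give the exponent of \citet{Du10} (at $\nu=1/2$) and \citet{AK20} for a pair planted among independent variables of frequency $\nu$. For $\nu\ge1/2$ they give the exponent $1+1/(2c-1)$ of \citet{AR15} for a ratio $c=(1-\nu)/(1-\nu^f)$ between far and near Hamming distances. Theorem~\ref{thm:main} reaches these values with neither independence nor a gap in distances, and for interactions of any order.

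\section{Lower bounds by counting patterns}\label{sec:count}

An algorithm that lists each pattern with probability at least $1/2$ must write down half of them on average, so we ask how many there can be. Patterns are essentially the $\delta$-tolerance closed frequent itemsets of \citet{CKN06}. The intersection of $\ceil{\log(2p)/\lambda}$ random observations equals any given pattern with probability $\Omega(p^{-\tau})$, so the argument of \citet{SM14} bounds their number by $O(p^\tau)$. The true exponent is always an integer.

\begin{thm}\label{thm:count}
Fix $\theta,\nu\in(0,1)$ and $\delta\in[\theta,1]$, and define $\kappa$ by \eqref{eq:kappa}.
\begin{itemize}
\item[(a)] Every dataset has $O(p^{\floor{\tau}})$ patterns.
\item[(b)] If all $\delta_k\le\delta$, the sizes of the patterns sum to $O(p^{\floor{\kappa}})$.
\end{itemize}
The constants depend only on $\theta,\nu,\delta$. For rational $\nu$ and $\delta$, both orders are attained. In (a) this is so with patterns of size $\floor{\tau}$, and in (b), when $\delta\le\nu$, with patterns of size $\floor{\kappa}$.
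\end{thm}

The best possible exponent in Theorem~\ref{thm:main}(a) therefore lies between $\floor{\kappa}$ and $\psi(\kappa)$. In particular, \eqref{eq:kappa} is optimal if and only if it is an integer.

Some dependence on $s$ in Theorem~\ref{thm:main}(b) and (c) is also unavoidable. Take $\theta=\nu^m$ and $0<f<1$, let $\ceil{p^f}$ variables be always active, and let the rest be independent with frequency $\nu$. Then $\tau=m$, while $\sum_kp^{\tau_k}$ and the total size of the patterns both have order $p^{m+f}$.

When $\nu$ is close to $1$, a simpler method meets the lower bound.

\begin{thm}\label{thm:flat}
Fix an integer $m\ge2$ and $\theta,\nu\in(0,1)$ with $1/\theta<1+(m+1)(1-\nu)$. For $\eta\in(0,1/2]$, a pattern of size at most $s$ can be listed with probability at least $1-\eta$ in $O\{\log(1/\eta)(s+\log p)\,p^m\}$ operations.
\end{thm}

For any given $\tau\ge2$, the condition holds with $m=\floor{\tau}$ once $\nu$ is close enough to $1$, since $1/\theta=1+\tau(1-\nu)+O\{(1-\nu)^2\}$. For $m\le s=p^{o(1)}$, the optimal exponent is then exactly $\floor{\tau}$. For instance, it is $2$ when $\nu=0.95$ and $\tau=2.7$.

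\section{Discussion}\label{sec:discussion}

We have shown that the number of patterns grows as an integer power of $p$, and that the remaining fractional part of the exponent of Random Intersection Trees can be reduced. The first fact comes from an asymmetry: a variable wrongly included in a candidate can be exposed at constant cost, while a variable wrongly left out has to be guessed. The second comes from replacing the last guess by a tolerant, data-dependent tree.

We have not determined the optimal exponent for all parameters, and Theorem~\ref{thm:flat} shows that it is not always $\psi$. Reaching $\floor{\tau}$ everywhere appears difficult. A pair with correlation $\rho\in(0,1)$, planted among independent fair bits, is a pattern with $\nu=1/2$ and $\theta=(1+\rho)/4$, so $1<\tau<2$. Exponent $1$ here would solve the light bulb problem \citep{Va15} in almost linear time, which as far as we know is open. Our results are asymptotic and their constants are large, so the practical value of reweighting remains to be tested.

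\section{Appendix}

Throughout, $S$ is a fixed pattern, $Q$ and $K$ are as in Section~\ref{sec:method}, and $Z_{ik}$ is the indicator of $k\in X_i$. Constants do not depend on $p$, $s$, $\eta$, $S$ or the data, and $\tilde O$ hides constants and powers of $\log p$. We may assume that $p$ is large. A procedure \emph{finds} a set if it lists it with probability bounded below by a positive constant.

Call $\mu$ \emph{admissible} if $K(\mu)\le\tau\lambda=\log(1/\theta)$. Since $K(P)=-\log P(S\subseteq X)$, the weighting $P$ is admissible. If $a\in S$, every observation in the support of $Q$ contains $a$. Hence, for admissible $\mu$,
\begin{equation}\label{eq:cond}
0\le K(\mu^a)=K(\mu)+\log\mu[a],\qquad\text{and in particular}\quad K(P^a)\le\tau_a\lambda .
\end{equation}

\paragraph{Derivation of \eqref{eq:props}}
Let $\chi(f)=\psi(1+f)$, so that $\chi(0)=1$ and $\chi(1)=2$. For $\nu<1/2$, it is a positive multiple of $\log\{1+(r-1)e^{\lambda f}\}$ with $r>1$. For $\nu\ge1/2$, it equals $2(1-\nu)\sum_{j\ge0}(2\nu-1)^je^{(j+1)\lambda f}$. In both cases it is increasing and strictly convex, which gives the first claim.

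For the second, it suffices that $\chi'(1)\le2$. If $\nu\ge1/2$, then $\chi'(1)=2\lambda\nu/(1-\nu)\le2$. If $\nu<1/2$, then $\chi'(1)=\lambda(1-r^{-2})/\log r$. For $\lambda\le1$ we use $1-r^{-2}\le2\log r$. For $\lambda>1$ we have $r>e-1$, and so $\lambda=\log(1+r)\le2\log r$. \qed

\paragraph{Lemmas for Theorem~\ref{thm:main}}
The cost bounds in the next four lemmas hold whether or not the hypotheses involving $S$ are satisfied.

\begin{lem}\label{lem:rew}
$\Rew(\mu,V)$ costs $O(n|V|)$. If $\mu$ is admissible, then with probability bounded below by a positive constant its output $(\mu',H)$ satisfies $K(\mu')\le K(\mu)$ and $H\subseteq S$. If moreover $K(\mu)<\bar\lambda$, then $H=S\cap V$ on this event.
\end{lem}

\begin{proof}
The cost bound holds because $J$ is constant. Put $\beta=\bar\nu-\nu$. An update using $k\in H\setminus S$ changes $K$ by
\[
\beta Q[k]+\log\sum_i\mu_ie^{-\beta Z_{ik}}\le\beta\nu-\beta\mu[k]+\beta^2/2\le-\beta^2/2 .
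\]
Since $K\ge0$, it is impossible to make $J+1$ such updates in succession from an admissible start.

Imagine running all $J$ rounds. If some $k_0\in H\setminus S$ exists at the start of a round, then with probability at least $\theta(1-\nu)$ the draw $X$ contains $S$ but not $k_0$. In that case an update is made, and it uses a variable in $H\setminus S$. So with probability at least $\{\theta(1-\nu)\}^J$ we reach $H\subseteq S$ after some number $j_0\le J$ of rounds, without having increased $K$. Independently, $j=j_0$ with probability $1/(J+1)$.

Finally, if $K(\mu')<\bar\lambda$, then \eqref{eq:cond} gives $\mu'[a]>\bar\nu$ for all $a\in S$.
\end{proof}

\begin{lem}\label{lem:pairs}
Fix $f\in[0,1)$ and $\gamma\in(\psi(1+f),2)$. There is a procedure $\Pairs(\mu,V)$, of cost $O(n|V|^\gamma)$, that lists pairs of variables in $V$ and has the following property. If $\mu$ is admissible, $V\cap S=\{a,b\}$ and $K(\mu^a),K(\mu^b)\le f\lambda$, then it lists $\{a,b\}$ with probability at least $1/2$.
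\end{lem}

\begin{proof}
\emph{Step 1: constants.} For $L>0$ put $A=e^L$ and $B=e^{-L}$. On $[0,1]$ define
\begin{gather*}
u(x)=xe^{L/\gamma}+(1-x)e^{-L/\gamma},\qquad g(x)=u(x)^\gamma,\\
G(x)=\int_0^1g'(zx)\,dz,\qquad F(x)=A-B-G(x).
\end{gather*}
Then $g(0)=B$, $g(1)=A$ and $g(x)=B+xG(x)$. As $1<\gamma<2$, the derivative $g'$ is strictly increasing and concave. So $F$ is strictly decreasing and convex, with $F(1)=0$. Put
\[
\sigma=A+B-2,\qquad h=\sigma-F(\nu),\qquad h_0=L-1+B>0 .
\]
We claim that $L$ can be chosen so that
\begin{equation}\label{eq:L}
h_0\le h<\nu^f\sigma .
\end{equation}

If $\nu<1/2$, take $L=\gamma\log r$. Then $u(\nu)=1$ and $G(\nu)=(1-B)(1+r)$, so $h=(1-B)(r-1)$, while $\sigma=(1-B)(r^\gamma-1)$. The second inequality in \eqref{eq:L} is thus equivalent to $\gamma>\psi(1+f)$. Since $r\ge e^{L/2}$, we also have $h-h_0=r(1-B)-L\ge2\sinh(L/2)-L\ge0$.

If $\nu\ge1/2$, let $L\to0$. A Taylor expansion of $\nu F(\nu)=\nu u(1)^\gamma+(1-\nu)u(0)^\gamma-u(\nu)^\gamma$ gives $F(\nu)/L^2\to2(1-\nu)(1-1/\gamma)$. Also $\sigma/L^2\to1$ and $h_0/\sigma\to1/2$. Hence $h/\sigma\to2\nu-1+2(1-\nu)/\gamma$. This limit exceeds $\nu\ge1/2$ because $\gamma<2$, and is less than $\nu^f$ because $\gamma>\psi(1+f)$. So any small $L$ will do.

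With $L$ fixed, define
\[
\ell(x)=\sigma\exp\Big\{\frac{F(x)-F(\nu)}{h}\Big\},\qquad \phi(x)=\frac{\max\{\ell(x)-h,0\}}{F(x)},\qquad\phi(1)=0 .
\]
The function $\ell$ is decreasing and log-convex, with $\ell(\nu)=\sigma$. Since $\ell(1)=\sigma e^{1-\sigma/h}<h$, the function $\phi$ vanishes near $1$ and is bounded. Let $D(t,y)=t\log(t/y)-t+y$. Lemma~\ref{lem:calc} below provides, for each $x\in[0,1]$, a number $t(x)\in(B,A]$ with
\begin{equation}\label{eq:t}
\phi(x)D(t(x),B)\le h_0,\qquad \phi(x)\{D(t(x),A)-F(x)\}\le h-h_0 .
\end{equation}

\emph{Step 2: weights on the variables.} A \emph{run} starts with $W_k=1$ for all $k\in V$ and makes $R$ moves with a small step size $\zeta$. Both constants are chosen below. In each move, compute
\[
x_i=\frac1{|V|}\sum_{k\in V}W_kZ_{ik},\qquad \omega_i=\mu_i\phi(x_i).
\]
Select at most one observation, choosing $i$ with probability $\zeta\omega_ig(x_i)$. If $i$ is selected, multiply each $W_k$ by $u(Z_{ik})/u(x_i)$. If none is selected, multiply each $W_k$ by
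\[
1-\frac{\zeta}{\gamma}\sum_i\omega_iG(x_i)(Z_{ik}-x_i).
\]
For small $\zeta$ the move is well defined and the weights stay positive. Both updates preserve $\sum_kW_k=|V|$, so $x_i\in[0,1]$ throughout. A run costs $O(n|V|)$.

\emph{Step 3: a change of measure.} Consider a second law for the run, in which $i$ is selected with probability $\zeta\omega_it_i$. Here $t_i$ equals $A$, $t(x_i)$ or $B$ according as $X_i$ contains both, one or neither of $a$ and $b$. The two laws are equivalent. Let $\Gamma$ be the likelihood ratio of the second with respect to the first, and put $Y_a=\gamma\log W_a-\log\Gamma$.

If $i$ is selected, $Y_a$ changes by $\log\{g(Z_{ia})/t_i\}$. If none is selected, it changes by
\[
\zeta\sum_i\omega_i\{t_i-g(x_i)-G(x_i)(Z_{ia}-x_i)\}+O(\zeta^2),
\]
uniformly in the data and the weights. Now $g(x_i)-x_iG(x_i)=B$ and $g(Z_{ia})=B+(A-B)Z_{ia}$. So under the second law the conditional mean change is $\zeta\Delta+O(\zeta^2)$, where
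\[
\Delta=\sum_i\mu_i\,\phi(x_i)\big\{F(x_i)Z_{ia}-D(t_i,g(Z_{ia}))\big\}.
\]
By the definition of $\phi$ and \eqref{eq:t}, the coefficient of $\mu_i$ is at least $\ell(x_i)-h$, $-(h-h_0)$, $-h_0$ or $0$ when $(Z_{ia},Z_{ib})$ is $(1,1)$, $(1,0)$, $(0,1)$ or $(0,0)$ respectively. Therefore
\[
\Delta\ge\sum_i\mu_i\ell(x_i)Z_{ia}Z_{ib}-(h-h_0)\mu[a]-h_0\mu[b].
\]
By \eqref{eq:cond}, both $\mu[a]$ and $\mu[b]$ are at most $e^{-K(\mu)}\nu^{-f}$. Restricting the sum to the support of $Q$ and using Jensen's inequality twice gives
\[
\sum_i\mu_i\ell(x_i)Z_{ia}Z_{ib}\ge\exp\Big\{-K(\mu)+\sum_iQ_i\log\ell(x_i)\Big\}\ge e^{-K(\mu)}\,\ell\Big(\sum_iQ_ix_i\Big).
\]
Moreover $\sum_iQ_ix_i=\sum_kW_kQ[k]/|V|\le\nu+(W_a+W_b)/|V|$, by \eqref{eq:pattern}.

By \eqref{eq:L}, we can fix $\xi\in(0,1-\nu)$ with $\ell(\nu+\xi)>h\nu^{-f}$. As long as $W_a+W_b\le\xi|V|$, admissibility then gives $\Delta\ge\theta\{\ell(\nu+\xi)-h\nu^{-f}\}>0$. Fix $\zeta$ so small that the mean change of $Y_a$ is then at least a constant $c_1>0$. Let $C_1$ be a constant bounding the absolute changes of $Y_a$ and of all $\log W_k$ in one move. The condition on $W_a+W_b$ holds throughout the run if $|V|\ge N_0:=2e^{C_1R}/\xi$, which we now assume.

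For large $R$, Azuma's inequality shows that, under the second law, the final value of $Y_a$ is at least $c_1R/2$ with probability at least $3/4$. This law is symmetric in $a$ and $b$, so the same is true of $Y_b$. Let $W=\min(W_a,W_b)$ at the end of the run. Its $\gamma$th moment under the first law equals the mean of $e^{\min(Y_a,Y_b)}$ under the second. Hence, under the first law,
\[
\tfrac12e^{c_1R/2}\le\E(W^\gamma)\le1+\sum_{0\le j\le C_1R}e^{\gamma(j+1)}\pr(W\ge e^j).
\]
For large $R$ it follows that some integer $j\le C_1R$ satisfies
\begin{equation}\label{eq:j}
\pr(W\ge e^j)\ge q_j:=e^{c_1R/3-\gamma j}.
\end{equation}
Necessarily $q_j\le1$, and so $j>0$.

\emph{Step 4: the tree.} The root is $V$. A node with fewer than $N_0$ variables is a leaf, and we list all its pairs. Any other node $U$ has $\ceil{2/q_j}$ children for each integer $j\le C_1R$ with $q_j\le1$. Each is the set $\{k\in U:W_k\ge e^j\}$ obtained from an independent run on $U$, and so has at most $e^{-j}|U|$ elements. Thus, for large $R$,
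\[
\sum_{U'\text{ child of }U}|U'|^\gamma\le3C_1R\,e^{-c_1R/3}|U|^\gamma\le\tfrac12|U|^\gamma .
\]
The sum of $|U|^\gamma$ over all nodes is therefore at most $2|V|^\gamma$. Each node has boundedly many children, so the total cost is $O(n|V|^\gamma)$.

We show by induction on its size that a node containing $a$ and $b$ leads to their being listed with probability at least $1/2$. This is clear for a leaf. Otherwise take $j$ as in \eqref{eq:j} for this node. The corresponding children succeed independently, each with probability at least $q_j/2$, so the node succeeds with probability at least $1-e^{-1}>1/2$.
\end{proof}

\begin{lem}\label{lem:finish}
Let $n=O(\log p)$, let $f$ and $\gamma$ be as in Lemma~\ref{lem:pairs}, and suppose $f\lambda<\bar\lambda$. There is a procedure $\Fin(\mu,V)$, of expected cost $\tilde O(1+|V|^\gamma)$, that finds $S\cap V$ whenever $\mu$ is admissible and $K(\mu^a)\le f\lambda$ for all $a\in S\cap V$.
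\end{lem}

\begin{proof}
List the empty set. For each power of two $q$ with $2\le q<4|V|$, do the following. Form $U$ by keeping each variable of $V$ independently with probability $1/q$. Then, $\ceil{4\log(2p)}$ times, assign the variables of $V$ independently and uniformly to cells $V_1,\ldots,V_q$, and call $\Pairs(\mu,U\cup V_j)$ for every $j$. Finally, for each $k\in V$, let $V(k)$ consist of $k$ and all variables that have been paired with it, and list the set returned by $\Rew(\mu^k,V(k))$.

Since $\E|U\cup V_j|^\gamma\le(\E|U\cup V_j|^2)^{\gamma/2}=O\{(|V|/q)^\gamma\}$, the calls to $\Pairs$ have total expected cost $\tilde O(|V|^\gamma)$. This also bounds $\E\sum_k|V(k)|$, and hence the cost of the last step.

Suppose $s'=|S\cap V|\ge1$, and consider the $q$ with $2s'\le q<4s'$. With probability at least $1/8$, the set $U$ contains exactly one element $a$ of $S$. In each repetition, any other $b\in S\cap V$ is the only element of $S$ in its cell with probability at least $1/2$, and $\{a,b\}$ is then listed with probability at least $1/2$. A union bound gives $S\cap V\subseteq V(a)$ with conditional probability at least $1/2$. As $\mu^a$ is admissible and $K(\mu^a)<\bar\lambda$, Lemma~\ref{lem:rew} completes the proof.
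\end{proof}

\begin{lem}\label{lem:search}
Let $n=O(\log p)$, and fix $x\ge0$ and $\epsilon>0$. There is a procedure with inputs $(\mu,V,s)$ and expected cost $\tilde O(s|V|^{\psi(x)+\epsilon})$ that finds $S$ whenever $S\subseteq V$, $|S|\le s$, $\mu$ is admissible and $K(\mu)\le x\lambda$.
\end{lem}

\begin{proof}
If $x<1$, take $\bar\lambda>x\lambda$ and apply Lemma~\ref{lem:rew}. Otherwise write $x=m+f$ with $m=\floor{x}$. Choose $f'\in(f,1)$ and $\gamma<2$ with $\psi(1+f')<\gamma\le\psi(1+f)+\epsilon$. Take $\bar\nu$ so close to $\nu$ that $x\lambda-m\bar\lambda\le f'\lambda<\bar\lambda$. Run Algorithm~\ref{alg:main}, using $f'$ and $\gamma$ in $\Fin$. The expected cost is $\tilde O(s|V|^{m-1+\gamma})$, as required.

Consider one trial. With probability $\Omega(|V|^{-(m-1)})$, the following holds until $S$ is listed or the inner loop ends: each call to $\Rew$ succeeds in the sense of Lemma~\ref{lem:rew}, and each drawn $a$ lies in $S\setminus H$. By \eqref{eq:cond}, each such draw lowers $K$ by at least $\bar\lambda$. If $S$ has not yet been listed, we thus have $H\subseteq S$ and $K(\mu')\le x\lambda-(m-1)\bar\lambda$, with $\mu'$ admissible. Every $a\in S\setminus H$ has $\mu'[a]\le\bar\nu$, so $K((\mu')^a)\le f'\lambda$. By Lemma~\ref{lem:finish}, $\Fin$ finds $S\setminus H$. Hence, with probability bounded below by a positive constant, at least one of the $|V|^{m-1}$ trials lists $S$.
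\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}}
It suffices to find $S$, since $O(\log(1/\eta))$ independent repetitions then give probability $1-\eta$.

We first reduce to $n=O(\log p)$. Fix a small $\alpha>0$ and draw $O(\alpha^{-2}\log p)$ observations. By Hoeffding's inequality, with probability at least $1/2$ the sample frequencies of all the events $\{S\subseteq X\}$, $\{S\cup\{k\}\subseteq X\}$ and $\{k\in X\}$ are within $\alpha$ of their probabilities. Then $S$ is a pattern of the sample with parameters $\theta-\alpha$ and $\nu+2\alpha/(\theta-\alpha)$. The new value of each $\tau_k$ is at most $\max(\tau_k,0)+o(1)$ as $\alpha\to0$, uniformly in $k$. So the hypotheses of (a) and (c) persist with $\kappa+o(1)$ in place of $\kappa$. In (c) we check the hypothesis on the sample and stop if it fails. The exponents vary continuously under these changes, so for small $\alpha$ the loss is absorbed in $\epsilon$. From now on $P$ and the parameters refer to the sample.

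Part (b) is Lemma~\ref{lem:search} with $\mu=P$, $V=\{1,\ldots,p\}$ and $x=\tau$.

For (a), \eqref{eq:cond} gives $K(P^a)\le(\kappa-1)\lambda$ for all $a\in S$. If $\kappa<2$, apply Lemma~\ref{lem:finish} to $P$ and all the variables, with $f=\kappa-1$. If $\kappa\ge2$, then for each power of two $q<2p$ draw $\ceil{p/q}$ variables $a$ uniformly. For each of them apply Lemma~\ref{lem:search} to $P^a$, with $x=\kappa-1$ and size bound $q$. For the $q$ with $|S|\le q<2|S|$, some draw lies in $S$ with probability at least $1-e^{-1/2}$. The cost is $\tilde O(p^{1+\psi(\kappa-1)+\epsilon})$, and $1+\psi(\kappa-1)=\psi(\kappa)$.

For (c), fix a small $\xi>0$ such that $\kappa/\xi$ is an integer. Below we omit from exponents terms that are $O(\xi)$ or can otherwise be made arbitrarily small. The classes
\[
V_x=\{k:x-\xi<\tau_k\le x\},\qquad x=0,\xi,\ldots,\kappa,
\]
cover $S$. With $d_x=\max(1+x-\kappa,0)\in[0,1]$, the hypothesis gives $|\bigcup_{x'\ge x}V_{x'}|\le p^{1-d_x+\xi}$. Let $y$ be the least index with $S\cap V_y\neq\emptyset$, and take $a\in S\cap V_y$, so that $K(P^a)\le y\lambda$. The algorithm tries each of the boundedly many values of $y$.

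\emph{Case 1: $\kappa\ge2$ or $y\ge1$.} Put $V=\bigcup_{x\ge y}V_x\supseteq S$. For every $k\in V$, apply Lemma~\ref{lem:search} to $(P^k,V,s)$ with $x=y$. This finds $S$, and the cost is $s$ times a power of $p$ with exponent $(1-d_y)\{1+\psi(y)\}$. If $d_y=0$, then $\kappa\ge2$ and $y\le\kappa-1$, so this is at most $\psi(\kappa)$. If $d_y>0$, then $y\ge1$ and $1+\psi(y)=\psi(\kappa+d_y)\ge2$. The exponent is then at most $\psi(\kappa+d_y)-2d_y\le\psi(\kappa)$, by \eqref{eq:props}.

\emph{Case 2: $\kappa<2$ and $y<1$.} Put $f=\kappa-1$, $\rho=\psi(\kappa)-1$ and $d^*=(f-\rho)/2$, so that $\psi^*(\kappa)=1+(1-d^*)f$. For each $x\ge y$ with $M=|V_x|\ge1$, we find a set $\Lambda$ such that
\begin{equation}\label{eq:Lambda}
a\in\Lambda\quad\text{and}\quad\Lambda\cap V_x=S\cap V_x ,
\end{equation}
at a cost with exponent at most $\psi^*(\kappa)$.

Suppose first that $d_x\le d^*$. By \eqref{eq:props} we have $\rho\ge2f-1$, so $x\le f+d^*<1$. Split $V_y$ into at most $\ceil{p/M}$ blocks of size at most $M$. Apply Lemma~\ref{lem:finish} to $P$ and the union of each block with $V_x$, with $x$ in place of $f$. The block containing $a$ yields \eqref{eq:Lambda}. The exponent of the cost is at most
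\[
1+(1-d_x)\{\psi(1+x)-1\}\le1+(1-d_x)(\rho+2d_x)\le\psi^*(\kappa),
\]
because $(1-d)(\rho+2d)$ is increasing on $[0,d^*]$.

If instead $d_x>d^*$, we use a shallow intersection tree of the kind analysed by \citet{SM14}. The root is $V_y\cup V_x$. For a large constant $R$, each node has $\ceil{2\theta^{-R}}$ children, each obtained by intersecting it with $R$ fresh observations. Empty nodes are not expanded. The depth $T$ is the least integer with $M\nu^{RT}\le1/2$, and we list the leaves. By the induction in Step~4 of Lemma~\ref{lem:pairs}, with probability at least $1/2$ all the observations on some path of length $T$ contain $S$. Conditionally on which draws contain $S$, those on the first such path are independent with law $Q$. Its leaf therefore satisfies \eqref{eq:Lambda} with probability at least $1/2$.

A variable of $V_z$, for $z\in\{x,y\}$, lies on average in at most $(3\nu^{-Rz})^T$ nodes of each level. This is $O(M^{z+\xi})$ if $R$ is large. Since $z\le f+d_z$, the class $V_z$ contributes a cost with exponent at most
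\[
1-d_z+(1-d_x)(f+d_z)\le1+(1-d_x)f\le\psi^*(\kappa).
\]

To assemble $S$, start with $V(k)=\{k\}$ for all $k$. For every $x$, every set $\Lambda$ listed for $x$ with $|\Lambda\cap V_x|\le s$, and every $k\in\Lambda$, add $\Lambda\cap V_x$ to $V(k)$. This multiplies the cost by $\tilde O(s)$. The boundedly many searches are independent, so $S\subseteq V(a)$ with probability bounded below by a positive constant. Now take $\bar\lambda>y\lambda$, and list the set returned by $\Rew(P^k,V(k))$ for every $k$. By Lemma~\ref{lem:rew}, the call with $k=a$ finds $S$. \qed

\paragraph{Proof of Theorem~\ref{thm:count}}
Here we use the full dataset. Fix a weighting $\mu$ and $x\in[0,\tau]$. We claim that there are $O(p^{m})$ patterns for which $K(\mu)\le x\lambda$, where $m=\floor{x}$.

Choose $\bar\nu$ with $x\lambda<(m+1)\bar\lambda$. Call $\Rew$ on $\mu$ and all the variables. Then, $m$ times, condition the current weighting on a uniformly drawn variable and call $\Rew$ again. Record the sets returned, of which there are at most $m+1$. This experiment does not depend on $S$.

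Consider any one pattern $S$ as in the claim. With probability $\Omega(p^{-m})$, every call succeeds and every drawn variable lies in $S\setminus H$, until $S$ is recorded or the experiment ends. On this event $S$ is recorded, because after $m$ such draws $K<\bar\lambda$ and the last assertion of Lemma~\ref{lem:rew} applies. The probabilities of being recorded sum to at most $m+1$ over all patterns, which proves the claim.

Taking $\mu=P$ and $x=\tau$ gives (a). Taking $\mu=P^k$ and $x=\kappa-1$ shows that each variable $k$ belongs to $O(p^{\floor{\kappa}-1})$ patterns, which gives (b).

The following distributions show sharpness. Their probabilities are rational, so they are empirical distributions. For (a), let the variables be independent with frequency $\nu$; every set of size $\floor{\tau}$ is then a pattern. For (b) with $\delta\le\nu$, use this distribution with probability $\delta/\nu$ and take $X=\emptyset$ otherwise. Every set of size $\floor{\kappa}$ is a pattern, since $\delta\nu^{\floor{\kappa}-1}\ge\theta$. For general $\delta$, take $X=\emptyset$ with probability $1-\delta$. Otherwise let $X$ contain the first $\ceil{p/2}$ variables, and each remaining one independently with probability $\nu$. The first $\ceil{p/2}$ variables together with any $\floor{\kappa}-1$ others form a pattern. \qed

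\paragraph{Proof of Theorem~\ref{thm:flat}}
The hypothesis is a strict inequality, so we may subsample as in the proof of Theorem~\ref{thm:main} and assume $n=O(\log p)$. Put $w=\theta(1-\nu)$, so that $1-\theta<(m+1)w$. We use an approximate closure in the style of \citet{BBR03}:
\[
\mathrm{cl}(T)=\{k:P(T\subseteq X,\ k\notin X)<w\}.
\]
If $T\subseteq S$, then $T\subseteq\mathrm{cl}(T)\subseteq S$ by \eqref{eq:pattern}. Starting from $T=\emptyset$, repeatedly add an element of $S\setminus\mathrm{cl}(T)$ to $T$. Each addition lowers $P(T\subseteq X)$ by at least $w$. So either $S=\mathrm{cl}(T)$ for some $T$ with $|T|\le m-2$, or we reach $|T|=m-2$ with
\begin{equation}\label{eq:3w}
P(T\subseteq X,\ S\not\subseteq X)<3w .
\end{equation}

In the latter case, let $E_k$ be the event $\{T\subseteq X,\ k\notin X\}$ and put $S_k=\mathrm{cl}(T\cup\{k\})$. Choose $a\in S$ to maximise $P(E_a)$. If $S_a\ne S$, choose $b\in S\setminus S_a$ to maximise $P(E_b)$; otherwise put $b=a$. Suppose that some $c\in S$ lies outside $S_a\cup S_b$. Then $E_b\setminus E_a$, $E_c\setminus E_a$ and $E_c\setminus E_b$ each have probability at least $w$. As $P(E_a)\ge P(E_b)\ge P(E_c)$, the three pairwise symmetric differences each have probability at least $2w$. An observation lies in at most two of them, so $P(E_a\cup E_b\cup E_c)\ge3w$. This contradicts \eqref{eq:3w}, and hence $S=S_a\cup S_b$.

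It therefore suffices to compute the closures of all sets of size at most $m-1$, at cost $O(np^m)$, and to keep those with at most $s$ elements. We list these, together with all their unions of the form $\mathrm{cl}(T\cup\{a\})\cup\mathrm{cl}(T\cup\{b\})$ with $|T|=m-2$, at cost $O(sp^m)$. Repeating on $O(\log(1/\eta))$ independent subsamples gives the result. \qed

\bigskip
It remains to prove the inequality used in Lemma~\ref{lem:pairs}.

\begin{lem}\label{lem:calc}
In the notation of Step~1 of Lemma~\ref{lem:pairs}, suppose that \eqref{eq:L} holds. Then for every $x\in[0,1]$ there is a $t(x)\in(B,A]$ satisfying \eqref{eq:t}.
\end{lem}

\begin{proof}
Write $D_A(t)=D(t,A)$, $D_B(t)=D(t,B)$ and $\Sigma=D_A+D_B$. Then $D_B(1)=h_0$, $\Sigma(1)=\sigma$ and $\Sigma'(t)=2\log t$, so $\Sigma\ge\sigma$. Put $\beta=(h-h_0)/h_0\ge0$.

The function $D_A-\beta D_B$ is at most $0$ at $A$, and equals $A-B-2LB$ at $B$. Since $g'(0)=\gamma B(e^{2L/\gamma}-1)>2LB$, we have $0\le F(x)\le F(0)<A-B-2LB$. So there is a $t\in(B,A]$ with
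\[
F(x)=D_A(t)-\beta D_B(t)=\Sigma(t)-\frac{h}{h_0}D_B(t).
\]
For this $t$, both parts of \eqref{eq:t} follow from $\phi(x)\le h_0/D_B(t)$. That in turn follows from
\begin{equation}\label{eq:goal}
\ell(x)\le h+\frac{h_0F(x)}{D_B(t)}=\frac{h_0\Sigma(t)}{D_B(t)} .
\end{equation}
Using $F(\nu)=\sigma-h$, $\Sigma\ge\sigma$ and $h\ge h_0$, we get
\[
\log\frac{\ell(x)}{\sigma}=\frac{\Sigma(t)-\sigma}{h}-\frac{D_B(t)-h_0}{h_0}\le\frac{D_A(t)-D_A(1)}{h_0}.
\]
So \eqref{eq:goal} holds provided that $\Phi=h_0\log(\Sigma/D_B)-D_A$ attains its minimum over $(B,A]$ at $1$.

For $t\in(B,A)$ put $v=\log(t/B)=D_B'(t)$ and $w=\log(A/t)=-D_A'(t)$, so that $v+w=2L$. Then
\[
\Phi'(t)=w\Big\{1-\frac{h_0}{M(t)}\Big\},\qquad\text{where}\quad M=\frac{\Sigma}{1+vD_A/(wD_B)},
\]
and $M(1)=h_0$. We have
\[
\frac{vD_A}{wD_B}=\frac{(e^w-1-w)/w}{(e^{-v}-1+v)/v}.
\]
By convexity, the numerator increases with $w$ and the denominator with $v$, so the ratio decreases with $t$. For $t>1$ the function $\Sigma$ increases, and hence $M(t)\ge h_0$.

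For $t<1$ we have $v<L<w$, so $wD_B+vD_A\ge v\Sigma$. Therefore
\[
M(t)\le\frac{wD_B}{v}=vw\,B\int_0^1ze^{zv}\,dz\le L^2B\int_0^1ze^{zL}\,dz=h_0 .
\]
Thus $\Phi'\le0$ on $(B,1)$ and $\Phi'\ge0$ on $(1,A)$. Since $\Phi$ is continuous on $(B,A]$, this proves the lemma.
\end{proof}

\end{document}
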